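\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bX}{\mathbf{X}}

\title{Sharp Speed-Range Limits for Global-Position Tracking of Bipedal Walking with Fixed Virtual Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Impact invariance allows the virtual constraints of a fully actuated biped to be designed without knowing the global-position trajectory that it will track. This paper determines how much of that independence survives when the ground can only push and has finite friction. Consider a periodic gait on level ground, with instantaneous double support, whose center of mass never moves backward and rises by $h$ per step. Let the step length $L$ exceed the foot length $\ell$, and let $\mu$ be the friction coefficient. The first main result is that, for every robot and every controller, any two constant speeds $v_1<v_2$ that can be tracked asymptotically with this gait satisfy
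\[
\frac{v_2}{v_1}\le\frac{\sqrt{(L+\ell)^2+8\mu\ell h}}{L-\ell}.
\]
The second is that this bound cannot be lowered for any $L>\ell>0$ and $\mu,h>0$. An idealized three-dimensional biped with unrestricted joints approaches it, at speeds determined by the construction, with rigid impacts, admissible ground forces, and local exponential tracking. If the tracked point is the center of mass, the sharp bound is $(L+\ell)/(L-\ell)$ at every speed. These results give a lower bound on the number of gaits needed to cover an interval of speeds, which for center-of-mass tracking is attained to within one gait.
\end{abstract}

\section{Introduction}

A walking robot performs global-position tracking when its position in the environment converges to a prescribed function of time. Gu, Gao, Yao, and Lee~\cite{gu} achieve this for fully actuated three-dimensional (3-D) bipeds by dividing the task in two. The forward position of the base follows a reference $s_d(t)$ supplied by a planner, and virtual constraints tie every other coordinate to that position. Their impact invariance conditions do not involve $s_d$. They conclude that the virtual constraints can be computed offline and kept while the planner changes the reference~\cite[Remark~1]{gu}.

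The stability analysis in~\cite{gu} treats the stance foot as fixed. A real foot stays fixed only if the required ground forces are available, and those forces do depend on $s_d$. One could hope to repair this by optimizing the virtual constraints for many references at once, or by using a robot with more joints. This study asks how wide a range of speeds any such improvement can deliver.

There are two difficulties. An upper bound must allow for all whole-body motions, since vertical motion and angular momentum both move the Zero Moment Point (ZMP). A matching example must be a periodic motion of an actual multibody system that agrees with its impact map and can be stabilized within the contact constraints.

\subsection{Related Work on Global-Position Tracking and Gait Libraries}

Impact-invariant virtual constraints come from the Hybrid Zero Dynamics framework~\cite{wgk}. The method of~\cite{gu} has since been extended to multi-domain walking and curved paths~\cite{gao}. The theorems in~\cite{gu,gao} are sufficient conditions for stability. They do not quantify the set of references that one gait can serve with admissible ground forces.

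In practice, a range of speeds is usually obtained by interpolating in a gait library~\cite{da,gong}, switching among limit cycles~\cite{veer}, or letting the constraints depend on velocity~\cite{griffin}. Another option is to regulate the ZMP and leave the timing free~\cite{cdg}. These are design methods, and they leave open whether a better single gait could have tracked all the speeds.

\subsection{Related Work on Time Scaling under Contact Constraints}

The starting point here is Hollerbach's scaling law~\cite{holl}: when a motion is replayed at a different rate, inertial forces scale quadratically and gravity does not change. The closest earlier study is that of Vukobratovi\'c, Andri\'c, and Borovac~\cite{vab}. They applied this law to one gait of a particular biped and found in simulation that speeding it up by more than about ten percent moved the ZMP out of the foot.

Path-parameterization algorithms compute admissible timings of a given path under ZMP and friction constraints~\cite{pn,hauser,avp}. It is also known that some paths can be followed only dynamically~\cite{cp}. In all these works the robot and the path are given, whereas the present problem optimizes over both. Limits on balancing by height variation or angular momentum are derived for reduced models in~\cite{kpt,pratt}, and concern coming to rest.

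\subsection{Contributions}

The following results concern periodic straight-line walking on level ground. Items i)--iii) assume instantaneous double support, steps longer than the foot, and a center of mass (CoM) that does not move backward.
\begin{enumerate}
\item[i)] A closed-form bound on the ratio of two speeds trackable with one gait. It does not depend on the masses, joints, torque limits, or controller (Theorem~\ref{thm-bound}).
\item[ii)] Impact-invariant gaits of an idealized 3-D biped that approach the bound and are stabilized by the control law of~\cite{gu} with admissible ground forces (Theorem~\ref{thm-sharp}).
\item[iii)] Bounds on the size of a gait library (Theorem~\ref{thm-lib}) and, for CoM tracking on exactly enforced virtual constraints, an explicit speed error outside the permitted range (Proposition~\ref{prop-floor}).
\item[iv)] Upper bounds, not claimed to be sharp, for finite double support, backward CoM motion, and laterally separated feet (Proposition~\ref{prop-ext}).
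\end{enumerate}

Section~\ref{sec-problem} formulates the problem. Section~\ref{sec-bound} derives the bounds, and Section~\ref{sec-construct} constructs the matching gaits. Section~\ref{sec-num} evaluates the formulas, and Section~\ref{sec-disc} discusses their scope. The appendix contains all proofs.

\section{Problem Formulation}\label{sec-problem}

This section defines the contact model, the class of gaits, and the meaning of tracking.

\subsection{Full-Order Robot and Contact Model}

The robot is any system of rigid links whose only external forces are gravity $g$ and contact with the ground plane $z=0$. It walks along the $X$-axis. As in~\cite{gu}, each step has one flat, static stance foot and ends with an instantaneous impact at which the legs exchange roles. The stance footprint projects into an interval $[\alpha,\beta]$ of the $X$-axis, which depends on the step and has length $\beta-\alpha=\ell$.

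Let $(x,y,z)$ be the CoM. Let $H$ be the $Y$-component of the total angular momentum about the world origin, divided by the total mass. By the Newton--Euler equations, the normal ground force and its first moment along $X$ are, per unit mass,
\begin{equation}\label{eq-ne}
n=g+\ddot z,\qquad \nu=gx-\dot H .
\end{equation}
These equations are exact for the full-order robot. When $n>0$, the forward coordinate of the ZMP is $\nu/n$.

A motion is \emph{admissible} if its ground forces and impulses can be distributed over the soles in contact so that each lies in the Coulomb cone with coefficient $\mu>0$. Every admissible motion satisfies:
\begin{enumerate}
\item[(C1)] $n\ge0$ and $|\ddot x|\le\mu n$ within each step.
\item[(C2)] $\alpha n\le\nu\le\beta n$ within each step.
\item[(C3)] The velocity jumps at each landing obey $\Delta\dot z\ge0$ and $|\Delta\dot x|\le\mu\,\Delta\dot z$.
\end{enumerate}
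The corresponding conditions hold in the lateral direction.

\subsection{Gaits Defined by Virtual Constraints}

When the virtual constraints hold, the forward base position $s$ determines the whole configuration.

\begin{defn}[Gait]
A gait is a continuous curve $\bq(s)$ of floating-base configurations, divided into steps with their footprints, and $C^2$ on each closed step. After some number $K$ of steps it repeats, translated forward by $KL$. The number $L$ is its \emph{step length}. Its \emph{rise} $h$ is the total variation of $z$ over a period divided by $2K$. The gait is \emph{forward} if $x$ is nondecreasing in $s$, and \emph{centered} if $x-s$ is constant.
\end{defn}

If the CoM goes up and down once in each of a sequence of identical steps, $h$ is its peak-to-peak excursion. Every gait is centered when the tracked point is the CoM itself.

\subsection{Tracking Objective}

The \emph{nominal motion} for a reference $s_d$ is $\bq(s_d(t))$.

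\begin{defn}[Trackable speed]\label{def-track}
A speed $v>0$ is trackable with a gait if some admissible motion, produced by any joint inputs, has a sequence of copies, shifted in time and translated horizontally, that converges to $\bq(vt)$ in the following sense. The landing times and footprints converge, and the configuration and velocity converge uniformly on compact intervals containing no nominal landing time.
\end{defn}

The convergence of the errors, foot placements, and impact times in~\cite[Theorem~1]{gu} is of this kind. Definition~\ref{def-track} adds only that the motion be admissible.

\begin{prop}[Contact conditions in the limit]\label{prop-limit}
If $v$ is trackable, then $\bq(vt)$ satisfies (C1)--(C3) and their lateral counterparts.
\end{prop}

\section{Speed-Range Analysis}\label{sec-bound}

This section compares the normal force that two speeds require with the normal force that a periodic gait can supply.

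\subsection{Required and Available Normal Force}

Let $d$ be the distance from $x$ to the current interval $[\alpha,\beta]$.

\begin{prop}[Force required by two speeds]\label{prop-two}
Let $\rho>1$, and suppose that the nominal motions for $s_d(t)$ and $s_d(t/\rho)$ both satisfy (C2). Then along the faster motion
\begin{equation}\label{eq-two}
\ell\,n\ge(\rho^2-1)\,g\,d .
\end{equation}
\end{prop}

A gait with a wide speed range must therefore press hard on the ground while its CoM is between the footprints. The time average of $n$ is at most $g$, but this alone does not bound $\rho$, because the CoM might cross the gap very quickly. The next proposition limits that strategy.

\begin{prop}[Storage inequality]\label{prop-store}
Let $\varphi:\mathbb R\to[0,\infty)$ be $1$-Lipschitz, and define
\begin{equation}\label{eq-Phi}
\Phi=\varphi(\dot x)\,\dot z+\tfrac{\mu}{2}\,\dot z\,|\dot z| .
\end{equation}
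Under (C1), almost everywhere within each step,
\begin{equation}\label{eq-store}
n\,\varphi(\dot x)\le\dot\Phi+g\,\varphi(\dot x)+\mu g\,|\dot z| .
\end{equation}
Under (C3), $\Phi$ does not decrease across a landing. Both statements also hold for $\mu=0$.
\end{prop}

\subsection{Main Theorem}

For $L>\ell$, define
\begin{equation}\label{eq-rho}
\rho_*=\frac{\sqrt{(L+\ell)^2+8\mu\ell h}}{L-\ell},\qquad
\rho_0=\frac{L+\ell}{L-\ell}.
\end{equation}

\begin{thm}[Speed range of one gait]\label{thm-bound}
Consider a forward gait of any robot, with step length $L>\ell$ and rise $h$.
\begin{enumerate}
\item[(a)] If $v_1<v_2$ are trackable, then $v_2/v_1\le\rho_*$.
\item[(b)] If in addition the gait is centered, then $v_2/v_1\le\rho_0$, for all $\mu$ and $h$.
\item[(c)] Let $s_d$ be any $C^2$ reference with $\dot s_d$ positive and bounded and $s_d(t)\to\infty$. If the nominal motions for $s_d(t)$ and $s_d(t/\rho)$ both satisfy (C1)--(C3), then $\rho\le\rho_*$.
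\end{enumerate}
\end{thm}

\noindent\textbf{Rationale of proof.}
Integrate $n$ with respect to the forward CoM position. By Eq.~\eqref{eq-two}, the integral is at least $(\rho^2-1)g(L-\ell)^2/(4\ell)$ per step. By Eq.~\eqref{eq-store}, it is at most $g(L+2\mu h)$ per step. \hfill$\blacksquare$

\begin{rem}[Necessary foot length]
Part (b) is equivalent to
\[
\ell\ge L\,\frac{v_2-v_1}{v_2+v_1}.
\]
Thus a centered gait tolerates a relative speed change of at most $\pm\ell/L$ about the middle of its range.
\end{rem}

\subsection{Inexact Tracking and Other Gait Types}

A controller can keep the virtual constraints and let the speed fluctuate within each step. For centered gaits the necessary fluctuation has an explicit lower bound.

\begin{prop}[Unavoidable speed error]\label{prop-floor}
Consider a centered gait with $L>\ell$. Let $\Lambda$ bound the magnitude of its pitch angular momentum about the ground points $(\alpha,0,0)$ and $(\beta,0,0)$, per unit mass and per unit $\dot s$. For $i=1,2$, let $\bq(s_i(t))$ be admissible through a full period, including its landings, with $s_i$ of class $C^1$ and piecewise $C^2$. If $|\dot s_i-v_i|\le e\,v_i$, where $v_i>0$ and $0\le e<1$, then
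\begin{equation}\label{eq-floor}
\frac{(L-\ell)^2}{(1+e)v_1^2}-\frac{(L+\ell)^2}{(1-e)v_2^2}\le\frac{32\,e\Lambda}{g}.
\end{equation}
\end{prop}

For a point mass moving at constant height, $\Lambda$ is that height.

The storage inequality also applies outside the hypotheses of Theorem~\ref{thm-bound}. In part (a) below, each step may end with a double-support phase, and every change of contact counts as a landing in the preceding definitions.

\begin{prop}[Other gait types]\label{prop-ext}
Let $v_1$ and $v_2=\rho v_1$, with $\rho>1$, be trackable with a gait that need not be forward.
\begin{enumerate}
\item[(a)] Allow finite double support. Let $S$ be the net advance of the CoM during single support and $b$ its total backward travel, both averaged per step. If $S>\ell$, then
\[
\rho^2\le1+\frac{4\ell\,(L+b+2\mu h)}{(S-\ell)^2}.
\]
\item[(b)] Suppose that double support is instantaneous, that successive steps are mirror images in the plane $y=0$, and that the footprints lie in the strips $G/2\le\pm y\le G/2+w$, with $G,w>0$. Let $Y$ be the total variation of $y$ over one step. Then, for any $L$ and $\ell$,
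\[
\rho^2\le1+\frac{2w}{G}+\frac{4w\,(Y+2\mu h)}{G^2}.
\]
\end{enumerate}
\end{prop}

\section{Construction of Extremal Gaits}\label{sec-construct}

This section first finds CoM motions that turn the preceding inequalities into equalities, and then realizes them on a full-order robot.

\subsection{Center-of-Mass Plans}

Place the origin at the center of a sole of length $\ell_1\in(0,L)$.

\begin{defn}[Plan]
A plan with ratio $\rho_1>1$ and top speed $V=L/T$ consists of an odd $C^2$ function $x$, an even $C^2$ function $z$, and an odd continuous function $\nu$ on $[-T/2,T/2]$. They must satisfy $\dot x>0$, $x(T/2)=L/2$, $\dot z(T/2)=0$, and, with $n=g+\ddot z$, condition (C1) and
\begin{equation}\label{eq-plan}
|\nu|\le\tfrac{\ell_1}{2}\,n,\qquad
\big|(\rho_1^2-1)gx+\nu\big|\le\tfrac{\ell_1}{2}\big((\rho_1^2-1)g+n\big).
\end{equation}
\end{defn}

The two inequalities are (C2) at the speeds $V$ and $V/\rho_1$.

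\begin{prop}[Existence of plans]\label{prop-plan}
Evaluate Eq.~\eqref{eq-rho} with $\ell_1$ in place of $\ell$.
\begin{enumerate}
\item[(a)] For every $h>0$ there is a plan with rise $h$ and ratio $\rho_*$.
\item[(b)] For every $V>0$ there is a plan with $x=Vt$ and ratio $\rho_0$.
\item[(c)] For every $V>0$ there is a plan with $x=Vt$, constant $z$, and ratio $\sqrt{\rho_0}$.
\end{enumerate}
\end{prop}

At the top speed of plan (a), the CoM is in free fall while it is over the foot. Elsewhere the normal force is proportional to $d$ and acts at the far end of the sole. All available friction is used, accelerating the CoM as it descends and braking it as it ascends.

\subsection{Full-Order Realization and Stability}

Let $\mathcal B$ be the following 3-D biped. Its base is a pelvis. Each leg has three orthogonal prismatic joints and a three-axis ankle, and carries a foot with a rectangular sole of length $\ell$ and positive width. The mass center of each foot is above the center of its sole. The pelvis also carries a payload on three orthogonal prismatic joints, and three balanced, axisymmetric wheels with orthogonal axes.

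The pelvis, feet, payload, and wheels have arbitrary positive masses and positive-definite inertias. The connecting links are massless. All eighteen joints are actuated, and joint limits, input limits, and self-collision are not modeled. Near level attitudes the inertia matrix is positive definite, so $\mathcal B$ is a fully actuated robot of the type considered in~\cite{gu}.

Let $(x_{st},y_{st})$ be the center of the stance sole. Following~\cite{gu}, use the phase $\theta=s-x_{st}$ and the output
\[
\mathbf y=\big(s-s_d(t),\ \boldsymbol\xi-\boldsymbol\xi_d(\theta)\big).
\]
Here $\boldsymbol\xi\in\mathbb R^{17}$ lists the other five pelvis coordinates, the swing-foot pose with its forward position measured from $x_{st}$, and the payload and wheel coordinates. There is one function $\boldsymbol\xi_d$ for each stance leg. The input-output linearizing law of~\cite{gu} imposes
\begin{equation}\label{eq-pd}
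\ddot{\mathbf y}=-2\kappa\dot{\mathbf y}-\kappa^2\mathbf y .
\end{equation}
Write $\bX=(\mathbf y,\dot{\mathbf y})$.

\begin{thm}[Sharpness]\label{thm-sharp}
Let $L>\ell>0$ and $\mu,h>0$. In each case below, $\mathcal B$ has a forward, impact-invariant gait of step length $L$ for which every speed in $[v_1,\rho v_1]$ is trackable.
\begin{enumerate}
\item[(a)] $1<\rho<\rho_*$, the rise is at most $h$, and $v_1>0$ is determined by the construction.
\item[(b)] $1<\rho<\rho_0$, the gait is centered, and $v_1>0$ is arbitrary.
\item[(c)] $1<\rho<\sqrt{\rho_0}$, the rise is at most $h$, and $v_1>0$ is arbitrary.
\end{enumerate}
Moreover, there are $a_0,\kappa,\delta>0$ with the following property. Let $s_d$ be any $C^2$ reference with $v_1\le\dot s_d\le\rho v_1$ and $|\ddot s_d|\le a_0$. Suppose that the robot begins a step with both feet flat on the ground, at rest, and pointing forward, and with $\|\bX\|+|\theta+L/2|+|y_{st}|\le\delta$. Then its motion under Eq.~\eqref{eq-pd} is admissible for all time, and $\bX$ and $y_{st}$ converge to zero exponentially.
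\end{thm}

\noindent\textbf{Rationale of proof.}
A plan for a slightly shorter sole, run slightly below its top speed, satisfies the contact conditions strictly. The payload produces its CoM motion and the wheels produce its angular momentum. Solving for an upper-body motion that yields a prescribed ZMP is the semi-inverse idea of~\cite{vj}. The strict margin then absorbs a small touchdown velocity, reference acceleration, and tracking error. \hfill$\blacksquare$

\subsection{Size of a Gait Library}

A library \emph{covers} $[v_{\min},v_{\max}]$ if each speed in this interval is trackable with one of its gaits.

\begin{thm}[Library size]\label{thm-lib}
Let $L>\ell>0$, $h>0$, and $R=v_{\max}/v_{\min}>1$.
\begin{enumerate}
\item[(a)] For any robot, a covering library of forward gaits with step length at least $L$ and rise at most $h$ has at least $\ln R/\ln\rho_*$ members. For $\mathcal B$, $\lfloor2\ln R/\ln\rho_0\rfloor+1$ such gaits suffice.
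\item[(b)] For any robot, a covering library of centered gaits with step length at least $L$ has at least $\ln R/\ln\rho_0$ members. For $\mathcal B$, $\lfloor\ln R/\ln\rho_0\rfloor+1$ such gaits suffice.
\end{enumerate}
\end{thm}

\begin{rem}[Gap between the bounds]
The bounds in (b) determine the same integer unless $\ln R/\ln\rho_0$ is itself an integer. For (a), note that $\rho_*^2-1=(1+2\mu h/L)(\rho_0^2-1)$. By Bernoulli's inequality, those bounds differ by a factor of at most $2+4\mu h/L$ before rounding.
\end{rem}

\section{Numerical Illustration}\label{sec-num}

Take the human-scale values $L=0.7$~m, $\ell=0.25$~m, $h=0.05$~m, and $\mu=0.8$, with instantaneous double support. Then $\rho_*\approx2.20$ and $\rho_0\approx2.11$. A forward gait that can track $1.5$~m/s cannot track $0.68$~m/s, and covering $0.1$ to $1.5$~m/s takes at least four gaits.

Suppose instead that one centered gait with these values of $L$ and $\ell$, and with $\Lambda=1$~m, is used at both $0.3$ and $1.5$~m/s. By Eq.~\eqref{eq-floor}, the speed error exceeds $33$ percent at some instant of one of the two motions.

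\section{Discussions}\label{sec-disc}

The results do not contradict the impact invariance or stability statements of~\cite{gu}, which concern a model with a fixed stance foot. They limit the decoupling of planning drawn from those statements. Agreement with the impact map can be secured for all references at once. Under the hypotheses of Theorem~\ref{thm-bound}, admissibility can be secured only for constant speeds within the ratio $\rho_*$.

The constructions show what each design freedom can contribute. A level CoM with suitable angular momentum achieves $\sqrt{\rho_0}$. Vertical motion raises this to $\rho_0$. Fore-aft motion of the CoM relative to the tracked point raises it to $\rho_*$, and no forward gait of that rise does better. To go beyond the bound, a design must leave its hypotheses, for example through longer double support or through virtual constraints that depend on the commanded speed, as in an interpolated library.

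Sharpness is proved over the class of all robots. The extremal gaits place the feet on the center line and use nearly all the available contact margin, so a given humanoid may have a much smaller range. Two questions remain open: the best ratio when the top speed and the rise are both prescribed, and the sharp constants in Proposition~\ref{prop-ext}.

\section{Conclusions}

For forward periodic gaits with instantaneous double support and steps longer than the foot, unilateral contact and friction limit the ratio of trackable speeds to $\rho_*$, and to $\rho_0$ when the CoM is tracked. Both constants are approached by stable, impact-invariant gaits of an idealized 3-D biped. With the step length and rise constrained as in Theorem~\ref{thm-lib}, the number of fixed gaits needed to cover a speed interval grows as the logarithm of the ratio of its endpoints.

\section{Appendix: Proofs of the Propositions and Theorems}

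Throughout, $a_+=\max(a,0)$, and $[f]$ is the increment of $f$ over the interval under discussion.

\subsection{Proof of Proposition~\ref{prop-limit}}

For an admissible motion and times $t_1<t_2$ that are not landings, the vertical ground impulse per unit mass is $P=[\dot z]+g(t_2-t_1)$. The friction cone gives
\[
P\ge0,\qquad |[\dot x]|\le\mu P .
\]
If no landing lies between $t_1$ and $t_2$, then also
\[
\alpha' P\le g\int_{t_1}^{t_2}x\,dt-[H]\le\beta' P,
\]
where $[\alpha',\beta']$ is the projection of the actual footprint. Shifted and translated copies of an admissible motion are admissible, so these inequalities pass to the limit in Definition~\ref{def-track}.

Dividing by $t_2-t_1$ and shrinking the interval inside a step gives (C1) and (C2). Shrinking it to a landing time, without dividing, gives (C3). The lateral argument is identical. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop-two}}

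Compare the two motions at the same configuration, and use a tilde for the slower one. Slowing by $\rho$ divides $\ddot z$ and $\dot H$ by $\rho^2$. Hence Eq.~\eqref{eq-ne} gives
\[
\rho^2\tilde n=(\rho^2-1)g+n,\qquad \rho^2\tilde\nu=(\rho^2-1)gx+\nu .
\]
From $\tilde\nu\le\beta\tilde n$ and $\nu\ge\alpha n$,
\[
(\rho^2-1)g(x-\beta)\le\beta n-\nu\le\ell n .
\]
From $\tilde\nu\ge\alpha\tilde n$ and $\nu\le\beta n$,
\[
(\rho^2-1)g(\alpha-x)\le\nu-\alpha n\le\ell n .
\]
Condition (C2) also gives $\ell n\ge0$. Since $d=\max(x-\beta,\alpha-x,0)$, Eq.~\eqref{eq-two} follows. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop-store}}

\noindent\textbf{Continuous phases.}
Within a step, $\Phi$ is locally Lipschitz in time. By (C1), $|\frac{d}{dt}\varphi(\dot x)|\le|\ddot x|\le\mu n$ almost everywhere. Therefore
\[
\dot\Phi=\dot z\,\tfrac{d}{dt}\varphi(\dot x)+\big(\varphi(\dot x)+\mu|\dot z|\big)(n-g)
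\ge n\varphi(\dot x)-g\varphi(\dot x)-\mu g|\dot z| .
\]

\noindent\textbf{Landings.}
Join the pre- and post-impact values of $(\dot x,\dot z)$ by a segment parameterized over $[0,1]$. By (C3), the derivative of $\Phi$ along it is almost everywhere at least
\[
-|\dot z|\,|\Delta\dot x|+\big(\varphi(\dot x)+\mu|\dot z|\big)\Delta\dot z\ge0 .
\]
Hence $\Phi$ does not decrease. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm-bound}}

We first prove (c), assuming $\rho>1$. Consider $M$ periods of the faster motion. Let $D_j$ be the net advance of the CoM during step $j$. For $u\ge0$, the positions with $d\le u$ form an interval of length $\ell+2u$. The CoM must therefore travel forward by at least $(D_j-\ell-2u)_+$ while $d>u$. Integrating over $u$ gives
\begin{equation}\label{eq-gap}
\int_{\text{step }j}d\,\dot x_+\,dt\ge\tfrac14(D_j-\ell)_+^2 .
\end{equation}
The mean of the $D_j$ is $L$, and the right-hand side is convex in $D_j$. Proposition~\ref{prop-two} and Jensen's inequality yield
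\begin{equation}\label{eq-lower}
\int n\,\dot x_+\,dt\ge MK\,\frac{(\rho^2-1)g}{\ell}\,\frac{(L-\ell)^2}{4},
\end{equation}
where the integral runs over the continuous phases.

Apply Proposition~\ref{prop-store} with $\varphi(a)=a_+$. The gait is forward, so $\int\dot x_+dt=MKL$. By the definition of the rise, $\int|\dot z|\,dt=2MKh$. The jumps of $\Phi$ are nonnegative, so the integral of $\dot\Phi$ over the continuous phases is at most the net increment of $\Phi$. Thus
\begin{equation}\label{eq-upper}
\int n\,\dot x_+\,dt\le MK\,g(L+2\mu h)+2\sup|\Phi| .
\end{equation}
The supremum is finite because the gait is periodic and $\dot s_d$ is bounded. Comparing Eqs.~\eqref{eq-lower} and~\eqref{eq-upper} and letting $M\to\infty$ gives
\[
\rho^2\le1+\frac{4\ell(L+2\mu h)}{(L-\ell)^2}=\rho_*^2 .
\]

Part (a) follows from (c) and Proposition~\ref{prop-limit}, with $s_d=v_2t$ and $\rho=v_2/v_1$. In (b), $\dot x$ is constant along the nominal motions. Conditions (C1) and (C3) then hold with $\mu=0$, and the same argument gives $\rho\le\rho_0$. \hfill$\blacksquare$

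\subsection{Proof of Proposition~\ref{prop-floor}}

Set $k_1=g/((1+e)v_1^2)$ and $k_2=g/((1-e)v_2^2)$. If $k_1<k_2$, the left-hand side of Eq.~\eqref{eq-floor} is negative, so assume $k_1\ge k_2$.

The pitch angular momentum about $(p,0,0)$ is $H_p=H+p\dot z$. By Eq.~\eqref{eq-ne} and (C2),
\[
\dot H_\beta\ge g(x-\beta),\qquad \dot H_\alpha\le g(x-\alpha).
\]
Along motion $i$, regard $A_i=H_\beta/v_i$ and $B_i=H_\alpha/v_i$ as functions of $s$, and let a prime denote $d/ds$. On each step define
\[
\Psi=\begin{cases}A_2-B_1,&x<\alpha,\\ A_2-B_2,&\alpha\le x\le\beta,\\ A_1-B_2,&x>\beta.\end{cases}
\]
In the first region, $A_2'\ge-k_2(d+\ell)$ and $B_1'\le-k_1d$. In the second, $A_2'-B_2'\ge-k_2\ell$. In the third, $A_1'\ge k_1d$ and $B_2'\le k_2(d+\ell)$. In all three,
\[
\Psi'\ge(k_1-k_2)d-k_2\ell .
\]

Each $A_i$ is within $e\Lambda$ of $H_\beta/\dot s$, and each $B_i$ is within $e\Lambda$ of $H_\alpha/\dot s$. These two quotients depend only on $s$, and their difference is $\ell z'$. Hence $|\Psi-\ell z'|\le2e\Lambda$ at both ends of the step, and $\Psi$ has at most two interior jumps, each of size at most $2e\Lambda$. Over one step, therefore,
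\[
\ell\,[z']\ge\int\big((k_1-k_2)d-k_2\ell\big)\,ds-8e\Lambda .
\]
By (C3) and the continuity of $\dot s_i$, the function $z'$ can only jump upward at a landing. The increments $[z']$ thus have a nonpositive sum over a period. Summing, and using Eq.~\eqref{eq-gap} and Jensen's inequality, gives
\[
\tfrac14(k_1-k_2)(L-\ell)^2-k_2\ell L\le8e\Lambda ,
\]
which is Eq.~\eqref{eq-floor}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop-ext}}

\noindent\textbf{Part (a).}
Conditions (C1) and (C3) hold for any number of contacts with level ground, and (C2) holds during single support. Proposition~\ref{prop-limit} extends with the same proof. Applying Eq.~\eqref{eq-gap} to the single-support phases, and using $n\dot x_+\ge0$ elsewhere, gives Eq.~\eqref{eq-lower} with $S$ in place of $L$. Since $\int\dot x_+dt=MK(L+b)$, Eq.~\eqref{eq-upper} holds with $L+b$ in place of $L$. Compare the two and let $M\to\infty$.

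\noindent\textbf{Part (b).}
Let $\lambda=(\rho^2-1)/w$. If $\lambda\le2/G$ there is nothing to prove. Otherwise set $y_0=G/2-1/\lambda>0$. The lateral version of Proposition~\ref{prop-two} gives
\[
n\ge g\lambda\,(G/2-|y|)_+
\]
along the faster motion. By periodicity and (C3), the time average of $n$ is at most $g$. Hence $|y|\ge y_0$ at some instant. By mirror symmetry, $y$ crosses $[-y_0,y_0]$ at least twice in two steps, so over two steps
\[
\int n\,|\dot y|\,dt\ge2g\lambda\big(G^2/4-\lambda^{-2}\big).
\]
The lateral version of Proposition~\ref{prop-store}, with $\varphi(a)=|a|$, bounds this integral by $2g(Y+2\mu h)$. Thus
\[
\lambda G^2/4\le Y+2\mu h+1/\lambda\le Y+2\mu h+G/2,
\]
which is the claim. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop-plan}}

Put $d(x)=(|x|-\ell_1/2)_+$ and $\Gamma=L-\ell_1$. For (a) and (b), take a constant $\lambda>0$ and set
\[
n=g\lambda d(x),\qquad \nu=-\tfrac{\ell_1}{2}\,n\operatorname{sgn}x,\qquad \rho_1^2=1+\lambda\ell_1 .
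\]
Define $z$ by $\ddot z=n-g$ and $\dot z(0)=0$. The first inequality in Eq.~\eqref{eq-plan} is an equality. The second reduces to $|x|-d/2\le(\ell_1+d)/2$, which holds by the definition of $d$. It remains to choose $x(t)$ so that (C1) holds and $\dot z(T/2)=0$.

\noindent\textbf{Part (a).}
Let $\lambda=4(L+2\mu h)/\Gamma^2$, so that $\rho_1=\rho_*$. For $u>0$, solve
\[
\dot x=\sqrt{u^2+\mu g\lambda\,d(x)^2},\qquad x(0)=0,
\]
and define $T$ by $x(T/2)=L/2$. The right-hand side is even and $C^1$, so $x$ is odd and $C^2$. Differentiation gives $\ddot x=\mu n\operatorname{sgn}x$, so (C1) holds. Furthermore, $\dot z(T/2)=gF(u)$, where
\[
F(u)=\int_0^{L/2}\frac{\lambda d(x)-1}{\sqrt{u^2+\mu g\lambda\,d(x)^2}}\,dx .
\]
The integrand is at most $\sqrt{\lambda/(\mu g)}$ and equals $-1/u$ on $[0,\ell_1/2]$. Hence $F(u)\to-\infty$ as $u\to0$. As $u\to\infty$,
\[
uF(u)\to\lambda\Gamma^2/8-L/2=\mu h>0 .
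\]
By continuity we can choose $u$ with $F(u)=0$, which gives a plan.

On $[0,T/2]$ the function $\ddot z$ is nondecreasing. Thus $\dot z$ is convex and vanishes at both ends, so $\dot z\le0$ there. The rise is therefore $\hat h=z(0)-z(T/2)$. On this interval, $\ddot x=\mu n$ gives
\[
\frac{d}{dt}\Big(\dot x\dot z-\frac\mu2\dot z^2\Big)=n\dot x-g\dot x+\mu g\dot z .
\]
Integration yields $0=\lambda\Gamma^2/8-L/2-\mu\hat h$. Hence $\hat h=h$.

\noindent\textbf{Part (b).}
Take $x=Vt$ and $\lambda=4L/\Gamma^2$. Then $\rho_1=\rho_0$, (C1) holds, and $\dot z(T/2)=(g/V)(\lambda\Gamma^2/8-L/2)=0$.

\noindent\textbf{Part (c).}
Take $x=Vt$, $z$ constant, $\nu=-(\ell_1/L)gx$, and $\rho_1^2=(L+\ell_1)/(L-\ell_1)$. In both inequalities of Eq.~\eqref{eq-plan}, the left-hand side is proportional to $|x|$ and the right-hand side is constant. Both are equalities at $|x|=L/2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm-sharp}}

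By continuity of Eq.~\eqref{eq-rho}, the corresponding part of Proposition~\ref{prop-plan} supplies a plan with sole length $\ell_1<\ell$ and ratio $\rho_1>\rho$. In case (a), choose it with rise less than $h$ and set $v_1=V/\rho_1$. In cases (b) and (c), choose $V=\rho_1v_1$. In every case $v_2:=\rho v_1<V$.

\smallskip\noindent\textbf{Virtual constraints.}
Place the sole centers on the $X$-axis at spacing $L$. In each step, let $\theta$ run over $[-L/2,L/2]$ and put $\sigma=\theta/L+1/2$. Keep the pelvis at a constant height above the $X$-axis. Keep the pelvis and swing foot level and pointing forward. Fix $\eta>0$ and prescribe
\[
x_{sw}-x_{st}=L(-1+6\sigma^2-4\sigma^3),\qquad y_{sw}=\pm\eta\sigma^2(1-\sigma)^2,
\]
\[
z_{sw}=Z(\theta):=\eta\sigma^2(1-\sigma)^2+\epsilon\sigma^2(1-\sigma),
\]
with the sign alternating between the legs.

To design the payload and wheel motions, take $\epsilon=0$ and $\theta=Vt$. The CoM is an invertible affine function of the payload position. Choose that position so that the CoM, relative to the stance sole, is $(x(t),0,z(t))$. The planned CoM velocity is the same at both ends of a step, and the swing foot is at rest there. The payload coordinates are therefore $C^2$ on each step, $C^1$ across landings, and periodic over two steps.

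Let $H$ be a primitive of $gx-\nu$, and put $k=H-(z\dot x-x\dot z)$. This function is even, so it extends continuously and periodically. Since the pelvis does not rotate, the angular momentum per unit mass about the CoM has the form $\mathbf k_0(t)+\mathbf J\dot{\boldsymbol\psi}$. Here $\boldsymbol\psi$ lists the wheel angles, $\mathbf J$ is constant and invertible, and $\mathbf k_0$ comes from the translations already chosen. The function $\mathbf k_0$ is continuous, $C^1$ on each step, and periodic over two steps. Set
\[
\dot{\boldsymbol\psi}=\mathbf J^{-1}\big((0,k,0)^T-\mathbf k_0+\mathbf c\big),
\]
with the constant vector $\mathbf c$ chosen to make the mean of $\dot{\boldsymbol\psi}$ zero. Then $\boldsymbol\psi$ is periodic, and the gait is complete.

\smallskip\noindent\textbf{Contact margin.}
The constant $\mathbf c$ does not affect the ground wrench at constant speed. At speed $V\sqrt r$, the wrench per unit mass about the sole center has force $(r\ddot x,0,n_r)$ and moment $(0,-\nu_r,0)$, where
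\[
n_r=(1-r)g+rn,\qquad \nu_r=(1-r)gx+r\nu ,
\]
and $x,\ddot x,n,\nu$ are those of the plan at the same phase. By Eq.~\eqref{eq-plan}, $|\nu_r|\le\ell_1n_r/2$ at $r=1$ and at $r=\rho_1^{-2}$, and hence in between. For $r<1$ we also have $n_r>0$ and $r|\ddot x|<\mu n_r$. At every speed in $[v_1,v_2]$, the wrench is therefore a single force strictly inside the friction cone, acting at an interior point of the sole.

Such a wrench is interior to the set of admissible wrenches. Indeed, write its point of application as a convex combination of the four corners with positive weights, and divide the force by the same weights. Each corner force is then strictly inside its cone, and the linear map from corner forces to wrenches is surjective and hence open.

By compactness, the margin is uniform in phase and speed. For a general reference, the nominal wrench has the form
\[
\mathbf W_0(\theta)+\dot s_d^{\,2}\,\mathbf W_1(\theta)+\ddot s_d\,\mathbf W_2(\theta),
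\]
with coefficients continuous on each closed step. Now take $\epsilon>0$, keeping the pelvis, payload, and wheel motions as designed. The coefficients and the rise change by $O(\epsilon)$, and the forward CoM position does not change. Fix $\epsilon$ and $a_0$ so small that a uniform margin remains for all references in the theorem and, in cases (a) and (c), the rise is at most $h$.

\smallskip\noindent\textbf{Impact invariance.}
Use the world poses of the two feet and the coordinates of the upper body as floating-base coordinates. The connecting links are massless, so the inertia matrix is block diagonal in these three groups. A rigid impact therefore stops the landing foot and leaves the velocity of every other massive body unchanged.

The gait does exactly this. Its landing foot has vertical velocity $-\epsilon\dot s/L<0$, its other velocities are continuous, and its new swing foot starts from rest. In particular, $\dot s$ is continuous, and $\bX^-=\mathbf0$ with $y_{st}=0$ implies $\bX^+=\mathbf0$ for every reference. The impulse is vertical and passes through the center of the new sole, so it is also strictly admissible. The nominal motions are thus admissible, and every speed in $[v_1,v_2]$ is trackable.

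\smallskip\noindent\textbf{A perturbed step.}
Extend $\boldsymbol\xi_d$ as a $C^2$ function slightly beyond $[-L/2,L/2]$. At time $t$ after the start of a step with error $\bX_0$, Eq.~\eqref{eq-pd} gives
\begin{equation}\label{eq-decay}
\|\bX(t)\|\le\big(1+(1+\kappa^2)t\big)\exp(-\kappa t)\,\|\bX_0\| .
\end{equation}
For fixed $\kappa$ and small initial errors, we therefore have $v_1/2\le\dot\theta\le2v_2$ and $|\ddot\theta|\le a_0+1$ throughout the step.

The swing-foot height is $Z(\theta)$ plus a component $\zeta$ of $\mathbf y$, and it starts with zero value and velocity. Its acceleration is $Z''\dot\theta^2+Z'\ddot\theta+\ddot\zeta$. Since $Z'(-L/2)=0$ and $Z''(-L/2)>0$, this acceleration is positive on a fixed neighborhood of $\theta=-L/2$ when the errors are small, so the foot lifts off. Away from the ends of the step, $Z$ is bounded below by a positive number. At $L/2$ it has a simple zero.

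The next landing is consequently transversal and occurs at a phase $\theta^-=L/2+O(\|\bX^-\|)$, after a time between $L/(4v_2)$ and $4L/v_1$. The attitude errors of the swing foot and their rates start at zero and remain zero by Eq.~\eqref{eq-pd}. The foot thus lands flat and pointing forward, and the next step again starts with both feet flat and at rest.

\smallskip\noindent\textbf{Convergence.}
By impact invariance and the $C^2$ regularity of $\boldsymbol\xi_d$, there is a constant $C$, independent of $\kappa$ and of the reference, such that for small errors
\[
\|\bX^+\|\le C\big(\|\bX^-\|+|y_{st}^-|\big),\qquad
|\theta^++L/2|\le C\|\bX^-\|,\qquad |y_{st}^+|\le C\|\bX^-\| .
\]
The last two bounds hold because the new stance position is the landing position of the swing foot. As in the proof of~\cite[Theorem~1]{gu}, we include foot placement in the error measure. At the start of each step, let
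\[
E=\|\bX\|+|\theta+L/2|+2C|y_{st}| .
\]
Let $\gamma(\kappa)$ be the supremum of the factor in Eq.~\eqref{eq-decay} over $t\ge L/(4v_2)$. Then
\[
E_{j+1}\le(2C+2C^2)\,\gamma(\kappa)\,\|\bX_j\|+C|y_{st,j}| .
\]
Since $\gamma(\kappa)\to0$ as $\kappa\to\infty$, we can fix $\kappa$ so that $E_{j+1}\le E_j/2$. For sufficiently small $\delta$, all the preceding estimates then hold at every step by induction. Equation~\eqref{eq-decay} and the upper bound on the step duration give exponential convergence in time.

Finally, the closed-loop wrench and landing impulse depend continuously on $(\theta,\dot s_d,\ddot s_d,\bX,y_{st})$. After decreasing $\delta$ if necessary, they stay within the uniform admissibility margins established above. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm-lib}}

Both $\rho_*$ and $\rho_0$ decrease with $L$, and $\rho_*$ increases with $h$. By Theorem~\ref{thm-bound}, the logarithms of the speeds trackable with one member lie in an interval of length at most $\ln\rho_*$ in case (a), and at most $\ln\rho_0$ in case (b). These intervals must cover an interval of length $\ln R$, which proves the lower bounds.

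For the upper bounds, let $N$ be the stated number. Divide $[v_{\min},v_{\max}]$ into $N$ intervals with endpoint ratio $R^{1/N}$. This ratio is less than $\sqrt{\rho_0}$ in case (a) and less than $\rho_0$ in case (b). Parts (c) and (b) of Theorem~\ref{thm-sharp}, respectively, supply one gait of $\mathcal B$ for each interval. \hfill$\blacksquare$

\end{document}
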